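# Asymptotically Optimal Sign Projections of Sparse Data via Downsampled BCH Matrices – A Variance Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

An $M$-bit code $\mathrm{sign}(\mathbf{Ax})$ estimates the angle between two vectors by a Hamming distance. Hsieh, Lu and Pei proposed to exploit sparsity by downsampling before projecting. We determine how much accuracy sparsity can provide, over all random matrices $\mathbf A$. Our criterion is the worst-case mean of $M$ times the squared error at a fixed angle, clipped at a slowly growing level so that rare aliasing does not count. Consider $K$-sparse data in $\mathbb R^N$ with $\min\{N,K^2\}=M^{\beta+o(1)}$, where $\beta>0$ and $1/\beta$ is not an integer. The optimum converges to an explicit positive constant that depends only on the angle and on $\lfloor1/\beta\rfloor$. For $N\ge K^2$, it drops at $K=M^{1/2},M^{1/4},M^{1/6},\dots$ and is flat in between. The lower bound assumes nothing about $\mathbf A$. For $K\le M^{1/2-\Omega(1)}$, a downsampled matrix attains it with $O(N+M\log M)$ computation.

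## 1. Introduction

### 1.1. Background and Related Work

Let $\mathcal H$ be the normalized Hamming distance between $\mathrm{sign}(\mathbf{Ax})$ and $\mathrm{sign}(\mathbf{Ay})$, and let $\theta$ be the angle between $\mathbf x$ and $\mathbf y$. For an $M\times N$ Gaussian matrix, $\mathcal H$ has mean $\theta/\pi$ and variance $\theta(\pi-\theta)/(\pi^2M)$ [2].

Hsieh, Lu and Pei [1] aim to match this accuracy in $O(N+M\log M)$ time with $\mathbf A=\mathbf D\mathbf\Phi\mathbf R$. Here $\mathbf R$ is a random signed permutation, $\mathbf\Phi$ folds the coordinates into $M$ bins, and $\mathbf D$ is a Gaussian circulant matrix as in [3]. They prove that $\mathbf{\Phi R}$ causes no distortion at all, with high probability, on a $K$-sparse vector with $K\ll\sqrt M$. They also name zero variance as the ideal for $\mathcal H$. Since the linear stage can be exact on sparse data, it is natural to ask how close the binary code can come to this ideal.

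Work on fast embeddings mostly seeks to recover the Gaussian rate. Dirksen and Stollenwerk [4] bound the variance of randomly subsampled circulant embeddings by $O(1/M+1/\sqrt N)$. Concentration bounds for other fast transforms appear in [5, 6]. The lower bound of [7] gives the order of the code length for unrestricted data, but not the constant. That constant can be improved: Super-Bit hashing [8] reduces the variance by orthogonalizing batches of rows. We know of no earlier result that determines the optimal constant as a function of the sparsity.

Our construction builds on ideas from numerical integration. Victoir [9] and Kuperberg [10] thin cubature formulas with orthogonal arrays and BCH codes. Owen [11] shows that randomized orthogonal arrays remove low-order variance components. Pan and Owen [12] show that rare events can dominate the variance of a randomized net. The positivity used in our lower bound goes back to Welch [13] and to the theory of spherical designs [14].

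### 1.2. Contributions of This Paper

Fix $\theta\in(0,\pi)$. The guarantee in [1] excludes an unlikely aliasing event. To allow such exclusions, we use the clipped risk
$$
\mathcal R_L(\mathbf A)=\sup_{\mathbf x,\mathbf y}\ \mathbb E\min\{M(\mathcal H-\theta/\pi)^2,\ L\},
\qquad V_L=\inf_{\mathbf A}\mathcal R_L(\mathbf A).
$$
The supremum is over pairs of $K$-sparse unit vectors at angle $\theta$. The infimum is over all distributions of real $M\times N$ matrices. Define
$$
W_j=\frac{2^{2j-1}}{\pi^2j^2\binom{2j}{j}}\,(1-\cos^{2j}\theta),
\qquad
\sigma_J^2=\frac{\theta(\pi-\theta)}{\pi^2}-\sum_{j=1}^JW_j. \tag{1}
$$

Let $M\to\infty$ and $L\to\infty$ with $L=M^{o(1)}$. For a fixed integer $J$ and a fixed $\gamma>0$, we prove the following.

(i) If $J\ge1$ and $\min\{N,K^2\}\le M^{1/J-\gamma}$, a matrix of the form $\mathbf{D\Phi R}$ has risk at most $\sigma_J^2+o(1)$.

(ii) If $J\ge0$ and $\min\{N,K^2\}\ge M^{1/(J+1)+\gamma}$, every random matrix has risk at least $\sigma_J^2-o(1)$.

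Thus the threshold $K=\sqrt M$ of [1] is the first of infinitely many (Table 1). For $N\ge K^2\ge M^{1+\gamma}$, no matrix asymptotically beats a Gaussian one. Away from the thresholds, $K$-sparse data in very high dimension are exactly as hard as dense data in dimension $K^2$, so downsampling loses nothing.

**Table 1.** Optimal risk relative to a Gaussian matrix, for $\theta=\pi/2$, $K=M^{\kappa+o(1)}$ and $N\ge K^2$.

| Sparsity exponent | Limit of $V_L/\sigma_0^2$ |
|---|---|
| $\kappa>1/2$ | $1$ |
| $1/4<\kappa<1/2$ | $1-4/\pi^2\approx0.595$ |
| $1/6<\kappa<1/4$ | $1-16/(3\pi^2)\approx0.460$ |
| $1/8<\kappa<1/6$ | $1-272/(45\pi^2)\approx0.388$ |

The main difficulty is (ii). A Welch-type bound controls an average over supports, and that average may come entirely from rare supports, which clipping ignores. We must instead prove a bound for a typical support, although the rows of $\mathbf A$ may be sparse, heavy-tailed and dependent.

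## 2. Notations

Bold letters denote vectors and matrices. We assume $2\le K\le N$ and set $\mathrm{sign}(0)=1$ and $0/0=0$. Limits are taken along any sequence with $M\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $C$ may depend on fixed parameters such as $\theta,J,\gamma$. Costs count arithmetic and word operations.

For $\mathbf u\in\mathbb R^n$, let
$$
f(\mathbf u)=\mathbf 1\{\mathrm{sign}(u_1)\ne\mathrm{sign}(u_1\cos\theta+u_2\sin\theta)\}.
$$
The sphere $S^{n-1}$ carries its uniform probability measure, and $\mathcal Y_k$ is its space of harmonics of degree $k$. We write $f_k$ for the projection of $f$ onto $\mathcal Y_k$ and put $w_{k,n}=\|f_k\|_2^2$. Since $f$ is even almost everywhere, $f_k=0$ for odd $k$.

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. We use the addition formula and Laplace's formula [15]:
$$
P_k(\langle\mathbf u,\mathbf u'\rangle)=\frac{1}{\dim\mathcal Y_k}\sum_YY(\mathbf u)Y(\mathbf u'),
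\qquad
P_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^k. \tag{2}
$$
Here $Y$ runs over an orthonormal basis of $\mathcal Y_k$, and $\zeta$ is a coordinate of a uniform point of $S^{n-2}$.

## 3. Proposed Method

We first describe the matrix and its cost, and then bound its error. Throughout this section, $J\ge1$ and $0<\gamma\le1/J$ are fixed.

### 3.1. Construction of Projection Matrix

Put $d=\min\{N,\lfloor M^{1/J-\gamma/2}\rfloor\}$, and pad the input with zeros so that $d$ divides its length. Let $\mathbf R$ be a uniformly random signed permutation. Let $\mathbf\Phi$ add together the coordinates whose indices agree modulo $d$, as in [1]. We take $\mathbf A=\mathbf{D\Phi R}$, where $\mathbf D\in\mathbb R^{M\times d}$ is built in three steps.

**Entries.** Let $q=2^b$ be the least power of two with $q\ge\sqrt M\log^2M$. Split $\mathbb R$ into $q$ consecutive intervals of equal Gaussian measure. List the vectors of $\{\pm1\}^b$ in nondecreasing order of their coordinate sums. Let $\psi$ send the $j$th vector to the Gaussian conditional mean on the $j$th interval.

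**Blocks.** Let $\mathbb F$ be the largest field of characteristic two with $M_0:=|\mathbb F|^J\le M/\log M$. For $\alpha\in\mathbb F$ and $\omega\in\mathbb F^J$, put
$$
\xi(\alpha)=(\alpha,\alpha^3,\dots,\alpha^{2J-1}),\qquad
\chi_\omega(\alpha)=(-1)^{\mathrm{Tr}(\omega\cdot\xi(\alpha))}.
$$
Note that $db=o(|\mathbb F|)$. For $i\le d$ and $l\le b$, draw distinct nonzero elements $\alpha_{il}$ uniformly at random, and draw independent uniform signs $\tau_{il}$. A block is the $M_0\times d$ matrix whose $(\omega,i)$ entry is
$$
\psi\big(\tau_{i1}\chi_\omega(\alpha_{i1}),\dots,\tau_{ib}\chi_\omega(\alpha_{ib})\big).
$$

**Stacking.** Stack $B=\lfloor M/M_0\rfloor=O(\log M)$ independent blocks. Each of the remaining $M-BM_0$ rows is a copy of an independently and uniformly chosen row of these blocks.

To multiply by a block, expand $\psi$ in its $q$ Walsh characters. A nonzero input coordinate $i$ and a subset $U\subseteq\{1,\dots,b\}$ contribute one number at position $\sum_{l\in U}\xi(\alpha_{il})$ of an array indexed by $\mathbb F^J$. In Gray code order, each contribution takes constant time. One Walsh–Hadamard transform of the array then gives all outputs of the block.

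A $K$-sparse input therefore costs
$$
O\big(N+M\log M+K\sqrt M\log^3M\big),
$$
which is $O(N+M\log M)$ for $K\le\sqrt M/\log^2M$. The storage is $O(N+Bdb+q+M_0)=O(N+M)$ words. The matrix does not depend on $\theta$ or $L$.

### 3.2. Angle-Preserving Property

We begin by identifying the constants in (1). The first assertion below is a form of a classical Gaussian orthant formula.

**Lemma 1.** *Under the standard Gaussian measure on $\mathbb R^2$, the Hermite component of $f$ of degree $2j\ge2$ has squared norm $W_j$. Hence $\sigma_J^2=\sum_{j>J}W_j$. Moreover, $w_{2j,n}\to W_j$ as $n\to\infty$.*

*Proof.* As a function of the polar angle $\phi$, $f$ has period $\pi$ and equals one on an interval of length $\theta$ in each period. For $m\neq0$, its coefficient at $e^{2im\phi}$ has modulus $|\sin m\theta|/(\pi|m|)$.

Put $t=\|\mathbf u\|^2/2$. For $1\le m\le j$, the Hermite polynomial of degree $2j$ and frequency $2m$ is $e^{2im\phi}t^mL_{j-m}^{(2m)}(t)$, where $L^{(2m)}_{j-m}$ is a Laguerre polynomial. Its squared norm is $(j+m)!/(j-m)!$. Rodrigues' formula gives
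$$
\int_0^\infty t^mL_{j-m}^{(2m)}(t)e^{-t}dt=\frac{m\,(j-1)!}{(j-m)!}.
$$
Including negative frequencies, the component of degree $2j$ has squared norm
$$
\frac{(j-1)!^2}{\pi^2(2j)!}\sum_{m=-j}^j\binom{2j}{j+m}\sin^2m\theta
=\frac{(j-1)!^2}{\pi^2(2j)!}\cdot\frac{4^j-(2\cos\theta)^{2j}}2=W_j.
$$
These weights sum to $\mathrm{Var}f=\theta(\pi-\theta)/\pi^2$.

On the sphere, the projection of $f$ onto polynomials of degree at most $k$ is invariant under orthogonal maps of the last $n-2$ coordinates. It is therefore a polynomial of degree at most $k$ in $(u_1,u_2)$. The moments of $\sqrt n(u_1,u_2)$, with or without the weight $f$, converge to the Gaussian ones. So the squared norms of these projections converge, and taking differences proves the last claim. ∎

**Lemma 2.** *Let $p_t$ be the probability that $t$ distinct random nonzero elements of $\mathbb F$ satisfy $\sum\xi(\alpha)=0$. Then $p_t=0$ for $1\le t\le2J$, and $p_t\le(1+o(1))/M_0$ uniformly for $2J<t\le db$.*

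*Proof.* If the odd power sums up to order $2J-1$ vanish, squaring shows that all power sums of orders $1,\dots,2J$ vanish. A Vandermonde determinant rules this out for $t\le2J$.

Put $n=|\mathbb F|-1$, and let $e_t(\omega)$ be the coefficient of $z^t$ in $\prod_{\alpha\ne0}(1+z\chi_\omega(\alpha))$. By orthogonality of characters,
$$
p_t=\frac1{M_0}\Big(1+\sum_{\omega\ne0}e_t(\omega)\Big/\binom nt\Big).
$$
For $\omega\ne0$, the polynomial $\omega\cdot\xi(\alpha)$ has odd degree at most $2J-1$. Weil's bound [16, Theorem 5.38] gives $|\sum_{\alpha\in\mathbb F}\chi_\omega(\alpha)|\le(2J-2)\sqrt{|\mathbb F|}$. Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, the product has modulus at most $\exp(2J\sqrt n|z|+n|z|^2/2)$ for large $n$.

Cauchy's estimate on $|z|=\sqrt{t/n}$, together with $\binom nt\ge(n/t)^t$, yields
$$
|e_t(\omega)|\Big/\binom nt\le(Ct/n)^{t/2}.
$$
The right side decreases in $t$ for $t\le db=o(n)$. For $t>2J$ it is thus $O(n^{-J-1/2})=o(1/M_0)$. ∎

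**Lemma 3.** *Let $\mathbf x,\mathbf y\in\mathbb R^d$ be unit vectors at angle $\theta$. For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)\in(\{\pm1\}^b)^d$, let $F(\varepsilon)$ indicate that $\sum_i\psi(\varepsilon_i)x_i$ and $\sum_i\psi(\varepsilon_i)y_i$ have different signs. Uniformly in $\mathbf x,\mathbf y$, the Walsh coefficients of $F$ satisfy*
$$
\sum_{|T|>2J}\hat F(T)^2\le\sigma_J^2+o(1),\qquad
\hat F(\emptyset)=\theta/\pi+o(M^{-1/2}).
$$

*Proof.* Write $\mathbf y=\mathbf x\cos\theta+\mathbf x'\sin\theta$ with $\mathbf x,\mathbf x'$ orthonormal, and put $\mathbf v_i=(x_i,x_i')$. Then $\sum_i\mathbf v_i\mathbf v_i^T=\mathbf I$, and $F=f(\mathbf Y')$ for $\mathbf Y'=\sum_i\psi(\varepsilon_i)\mathbf v_i$. Take independent standard Gaussians $Z_i$, and let $\varepsilon_i$ be the label of the interval containing $Z_i$. Thus $\psi(\varepsilon_i)=\mathbb E[Z_i\mid\varepsilon_i]$.

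*First claim.* Let $X_i=b^{-1/2}\sum_l\varepsilon_{il}$. By our ordering, $(X_i,Z_i)$ is the quantile coupling. The central limit theorem and equality of second moments give $\mathbb E(X_i-Z_i)^2\to0$. By Jensen's inequality, $\mathbb E(X_i-\psi(\varepsilon_i))^2\to0$ as well.

Hence $\mathbf Y=\sum_iX_i\mathbf v_i$ satisfies $\mathbb E\|\mathbf Y-\mathbf Y'\|^2\to0$. It is a sum of independent signs with coefficients of norm at most $b^{-1/2}$. Along any sequence of pairs, it converges in law to a standard Gaussian and has bounded moments of every order.

Let $g$ be the Hermite expansion of $f$ truncated at degree $2J$. Since $f$ is bounded and continuous almost everywhere, Lemma 1 gives $\mathbb E(f(\mathbf Y')-g(\mathbf Y))^2\to\sigma_J^2$. The claim follows because $g(\mathbf Y)$ has Walsh degree at most $2J$.

*Second claim.* A standard Gaussian conditioned on an interval has variance at most $\min\{1,\text{length}^2\}$. The bounded intervals have total length $O(\sqrt{\log q})$. Therefore
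$$
\mathbb E(Z_i-\psi(\varepsilon_i))^2\le C\sqrt{\log q}/q.
$$

Order the indices at random and replace $\psi(\varepsilon_j)$ by $Z_j$ one at a time. Let $\mathbf\Sigma_j=\sum_{i\le j}\mathbf v_i\mathbf v_i^T$ and $\lambda_j=\mathbf v_j^T\mathbf\Sigma_j^+\mathbf v_j$, where $+$ denotes the pseudoinverse. By symmetry, $\mathbb E\lambda_j\le2/j$.

At step $j$, let $h(t)$ be the mean of $f$ when the $j$th coefficient is fixed to $t$. Along any line, each of the two signs changes at most once. So $h$ has total variation at most $2$, and the step changes the mean by at most $2/q$.

If $0<\lambda_j\le1/2$, then $\mathbf\Sigma_{j-1}\succeq\mathbf v_j\mathbf v_j^T/(2\lambda_j)$. In this case $h$ is the convolution of a $[0,1]$-valued function with a Gaussian of variance $1/(2\lambda_j)$, so $|h''|\le C\lambda_j$. In the Taylor expansion about $\psi(\varepsilon_j)$, the linear term has mean zero. The change is thus at most $C\lambda_j\sqrt{\log q}/q$. The same bound holds for $\lambda_j>1/2$ by the previous paragraph, and trivially for $\lambda_j=0$.

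Summing over $j$ and averaging over the order bounds the bias by $C\log(2d)\sqrt{\log q}/q=o(M^{-1/2})$. ∎

**Theorem 1.** *Let $J\ge1$, $\min\{N,K^2\}\le M^{1/J-\gamma}$ and $L=M^{o(1)}$. The matrix of Section 3.1 satisfies $\mathcal R_L(\mathbf A)\le\sigma_J^2+o(1)$. If $N\le M^{1/J-\gamma}$, this also holds without clipping.*

*Proof.* Consider a pair at angle $\theta$ in $\mathbb R^d$. The normalized Hamming distance within one block equals
$$
\sum_T\hat F(T)\prod_{(i,l)\in T}\tau_{il}\cdot\mathbf 1\Big\{\sum_{(i,l)\in T}\xi(\alpha_{il})=0\Big\}.
$$
Its mean is $\hat F(\emptyset)$ and its variance is $\sum_{T\ne\emptyset}\hat F(T)^2p_{|T|}$. By Lemmas 2 and 3, the average over the blocks has mean squared error at most $(\sigma_J^2+o(1))/(BM_0)$, where $BM_0=(1-o(1))M$. Given the blocks, the copied rows preserve this average in expectation and add variance at most $M_0/M^2=o(1/M)$.

If $d=N$, then $\mathbf{\Phi R}$ is an isometry and we are done. Otherwise $K^2\le M^{1/J-\gamma}$. As in [1], $\mathbf{\Phi R}$ is an isometry on the joint support of the pair unless two of its coordinates share a bin. This has probability at most $\binom{2K}2/d=O(M^{-\gamma/2})$, and so contributes $O(LM^{-\gamma/2})=o(1)$ to the risk. ∎

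## 4. Lower Bound for All Projection Matrices

Fix $J\ge0$ and $\gamma>0$. Suppose that $\min\{N,K^2\}\ge M^{1/(J+1)+\gamma}$ and $L\to\infty$. Decreasing $K$ or $L$ cannot increase the risk, so we may assume
$$
L\le\log M,\qquad K=\lfloor M^\kappa\rfloor\ \text{ with }\ \tfrac1{2J+2}<\kappa<1,\qquad K^2=o(N).
$$
Since $\sigma_J^2\le1/4$, we may also assume $\mathcal R_L(\mathbf A)\le1$. Fix an even integer $p>\max\{2J,2/\kappa\}$, and let $\mathcal K=\{2J+2,2J+4,\dots,p\}$.

### 4.1. Reduction to a Random Support

Draw $K$ independent uniform column indices, and let $\mathbf c_1,\dots,\mathbf c_K$ be the corresponding columns of $\mathbf A$. The indices are distinct w.h.p. All estimates below are uniform over $K/3\le n\le K$.

Normalize the nonzero rows of $[\mathbf c_1\cdots\mathbf c_n]$, and let $\nu_n$ give mass $1/M$ to each of them. Let $z$ be the fraction of zero rows. Put
$$
\Delta_k=\iint P_k(\langle\mathbf u,\mathbf u'\rangle)\,d\nu_n\,d\nu_n\ge0,
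\qquad
v^2=M\Big(\frac{\theta^2z^2}{\pi^2}+\sum_{k=2,4,\dots,p}w_{k,n}\Delta_k\Big).
$$

For a Haar-distributed $\mathbf O\in SO(n)$, embed $\mathbf{Oe}_1$ and $\mathbf O(\mathbf e_1\cos\theta+\mathbf e_2\sin\theta)$ with these $n$ columns. Write $G(\mathbf O)=\sqrt M(\mathcal H-\theta/\pi)$ and $\Lambda_n=\mathbb E_{\mathbf O}\min\{G^2,L\}$. When the indices are distinct, this is a $K$-sparse pair chosen independently of $\mathbf A$. Hence
$$
\mathbb E\big[\Lambda_n\mathbf 1\{\text{indices distinct}\}\big]\le\mathcal R_L(\mathbf A)\le1. \tag{3}
$$

The next lemma shows that, on a typical support, clipping does not hide the low-degree variance.

**Lemma 4.** *W.h.p., $v\le(1+o(1))\sqrt{\Lambda_n}+o(1)$, and each of $z^2,\Delta_2,\Delta_4,\dots,\Delta_p$ is at most $(\log M)/M$.*

*Proof.* By (3), w.h.p. $\Lambda_n\le\sqrt L$. Fix columns for which this holds. We have $G=G_0+G_2+G_4+\cdots$, where $G_0=-\sqrt M\theta z/\pi$ and $G_k=\sqrt M\int f_k(\mathbf O^T\mathbf u)\,d\nu_n$ for $k\ge2$. By Schur orthogonality, the terms are orthogonal, and $\|G_k\|_2^2=Mw_{k,n}\Delta_k$ for $k\ge2$. Thus $v$ is the norm of $G_{\le p}=G_0+\dots+G_p$.

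For $k\ge p$, Laplace's formula gives
$$
|P_k(t)|\le\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^{p/2}\le C(t^p+n^{-p/2}).
$$
Expanding the same formula for $P_p$ and using Young's inequality gives $t^p\le2P_p(t)+Cn^{-p/2}$. So $\Delta_k\le C(\Delta_p+n^{-p/2})$ for all $k\ge p$. We have $n^{-p/2}=o(1/M)$, $\sum_kw_{k,n}\le1$ and $w_{p,n}\to W_{p/2}>0$. It follows that $\|G\|_2\le C(v+1)$.

We next use the Bakry–Émery theorem [17, Chapter 5]. On a compact connected manifold with Ricci curvature at least $\varrho>0$, the heat semigroup is a contraction from $L^2$ to $L^4$ once $e^{2\varrho t}\ge3$. Give $SO(n)$ the metric in which the generators of coordinate-plane rotations are orthonormal. Then $\varrho=(n-2)/2$, and $G_k$ is a Laplace eigenfunction with eigenvalue $-k(k+n-2)$. Therefore
$$
\|G_k\|_4\le3^{k(k+n-2)/(n-2)}\|G_k\|_2 .
$$

Assume $v>0$ and let $g=G_{\le p}/v$. Then $\|g\|_2=1$ and $\|g\|_4\le C$. Splitting according to whether $G^2\le L$, we obtain
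$$
v=\mathbb E[Gg]\le\sqrt{\Lambda_n}+\|G\|_2\|g\|_4\,\mathbb P(G^2>L)^{1/4}
\le\sqrt{\Lambda_n}+C(v+1)L^{-1/8}.
$$
This proves the first claim. It also gives $v^2=O(\sqrt{\log M})$, which implies the second. ∎

Let $\mathbf s^{(n)}\in\mathbb R^M$ have entries $\sum_{i\le n}c_{i,r}^2$. For $\mathbf s\ge0$ and a column $\mathbf c$, define
$$
m_k(\mathbf s,\mathbf c)=\frac1M\sum_{r=1}^M\Big(\frac{c_r^2}{s_r+c_r^2}\Big)^{k/2}.
$$
Accuracy forces these moments to be small for a typical column. This replaces any assumption on the entries of $\mathbf A$.

**Lemma 5.** *There is a constant $\delta>0$ with the following property. For each $K/3\le n<K$, w.h.p. the numbers $m_k=m_k(\mathbf s^{(n)},\mathbf c_{n+1})$ satisfy*
$$
m_2\ge\frac{1-M^{-\delta}}n,\qquad m_4\le\frac{M^{-\delta}}n,\qquad
m_k\le M^{-1/2-\delta}\quad(k\in\mathcal K).
$$

*Proof.* We have $m_k(\mathbf s^{(n-1)},\mathbf c_n)=\int u_n^k\,d\nu_n$, so it suffices to estimate this integral and shift $n$ by one.

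For even $k\le p$, write $t^k=\sum_{l=0,2,\dots,k}a_lP_l(t)$. The kernel $\langle\mathbf u,\mathbf u'\rangle^k$ is positive semidefinite, so $a_l\ge0$. Setting $t=1$ gives $\sum a_l=1$. The coefficient $a_0$ is the spherical mean of $u_1^k$. It is $O(n^{-k/2})$, and it equals $1/n$ for $k=2$.

By (2), $P_l(\langle\mathbf u,\mathbf u'\rangle)=\langle\Psi_l(\mathbf u),\Psi_l(\mathbf u')\rangle$ for unit vectors $\Psi_l(\mathbf u)$, and $\Delta_l=\|\int\Psi_l\,d\nu_n\|^2$. Also by (2), $|P_l(0)|\le\mathbb E\zeta^2=1/(n-1)$ for $l\ge2$. So the Gram matrix of $\Psi_l(\mathbf e_1),\dots,\Psi_l(\mathbf e_n)$ has norm at most $2$, which gives $\sum_i(\int P_l(u_i)\,d\nu_n)^2\le2\Delta_l$. By convexity and Lemma 4, w.h.p.
$$
\sum_{i=1}^n\Big(\int u_i^k\,d\nu_n-(1-z)a_0\Big)^2\le\frac{2\log M}M.
$$
At most $2n/\log M$ terms exceed $(\log^2M)/(nM)$. The columns are exchangeable, so w.h.p.
$$
\Big|\int u_n^k\,d\nu_n-(1-z)a_0\Big|\le\frac{\log M}{\sqrt{nM}}.
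$$
The claims now follow from $z^2\le(\log M)/M$, $n=\Theta(M^\kappa)$ and $1/(2J+2)<\kappa<1$. ∎

### 4.2. High Degrees Survive on a Typical Support

**Lemma 6.** *There is a nonrandom $n\in[K/3,K]$ such that, w.h.p., $\Delta_k\ge(1-o(1))/M$ for all $k\in\mathcal K$.*

*Proof.* Let $n_0=\lfloor K/2\rfloor$. Call a column $\mathbf c$ *admissible* if $m_k(\mathbf s^{(n_0)},\mathbf c)\le M^{-1/2-\delta}$ for all $k\in\mathcal K$. Put $\tilde{\mathbf c}=\mathbf c$ for admissible columns and $\tilde{\mathbf c}=\mathbf 0$ otherwise.

Let $\mathcal F_m$ be generated by $\mathbf A,\mathbf c_1,\dots,\mathbf c_m$. Given $\mathcal F_{n_0}$, let $\mu$ be the law of $\tilde{\mathbf c}$ for a fresh random column. For $k\in\mathcal K$, which we suppress in the notation, define
$$
\varphi_{\mathbf s}(\mathbf v_1,\dots,\mathbf v_k)=\frac1M\sum_{r=1}^M\frac{v_{1,r}\cdots v_{k,r}}{(s_r+v_{1,r}^2+\dots+v_{k,r}^2)^{k/2}},
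\qquad Q(\mathbf s)=\mathbb E_{\mu^{\otimes k}}\,\varphi_{\mathbf s}^2.
$$
Write $Q_m=Q(\mathbf s^{(m)})\in[0,1]$ for $m\ge n_0$.

*Step 1: positivity.* For $\omega=(r,t)$ with $t>0$, put $h_\omega(\mathbf v)=v_re^{-tv_r^2}$. Let $\lambda_{\mathbf s}$ be the measure on such pairs with density $e^{-ts_r}t^{k/2-1}/(M\,\Gamma(k/2))$. The Gamma integral gives
$$
\varphi_{\mathbf s}=\int\prod_{i=1}^kh_\omega(\mathbf v_i)\,d\lambda_{\mathbf s},
\qquad
Q(\mathbf s)=\iint\rho(\omega,\omega')^k\,d\lambda_{\mathbf s}\,d\lambda_{\mathbf s}, \tag{4}
$$
where $\rho(\omega,\omega')=\mathbb E_\mu[h_\omega h_{\omega'}]$. The integrals converge absolutely, and $\rho^k\ge0$ because $k$ is even.

If $\mathbf s\le\mathbf s'$ entrywise, then $\lambda_{\mathbf s}\ge\lambda_{\mathbf s'}$. Hence $(\lambda_{\mathbf s}-\lambda_{\mathbf s'})^{\otimes2}\le\lambda_{\mathbf s}^{\otimes2}-\lambda_{\mathbf s'}^{\otimes2}$. Integrating $\rho^k$ yields
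$$
\mathbb E_{\mu^{\otimes k}}(\varphi_{\mathbf s}-\varphi_{\mathbf s'})^2\le Q(\mathbf s)-Q(\mathbf s'). \tag{5}
$$
In particular, $Q$ is nonincreasing.

*Step 2: the mean is large.* We show that for each $n_0\le m<K$, w.h.p.
$$
Q_m\ge(1-o(1))\,m^{-k}/M. \tag{6}
$$
Put $\mathbf s=\mathbf s^{(m)}$, $\eta=M^{-\delta/2}$ and $y_r(\mathbf v)=v_r^2/(s_r+v_r^2)$. By (4), we may drop the terms with $r\ne r'$ from $Q_m$. If $y_r(\mathbf v_i)\le\eta$ for all $i$, then $\sum_iv_{i,r}^2\le2k\eta s_r$. The square of the $r$th fraction in $\varphi_{\mathbf s}$ is then at least $(1+2k\eta)^{-k}\prod_iy_r(\mathbf v_i)$. Independence and Jensen's inequality give
$$
Q_m\ge\frac{1-o(1)}{M^2}\sum_r\big(\mathbb E_\mu\,y_r\mathbf 1\{y_r\le\eta\}\big)^k
\ge\frac{1-o(1)}M\Big(\mathbb E_\mu\frac1M\sum_ry_r\mathbf 1\{y_r\le\eta\}\Big)^k.
$$

The inner average is nonnegative and at least $m_2(\mathbf s,\mathbf v)-m_4(\mathbf s,\mathbf v)/\eta$. By Lemma 5 at times $n_0$ and $m$, a fresh column is w.h.p. admissible and makes this difference at least $(1-o(1))/m$. By Markov's inequality, the conditional probability of this event given $\mathcal F_m$ is w.h.p. $1-o(1)$. This proves (6).

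*Step 3: choice of the support size.* Let $I=\lfloor\log^2M\rfloor$, $\ell=\lfloor K/(2I)\rfloor$ and $q_0=K^{-k}/(2M)$. Sum over $m=n_0,n_0+\ell,\dots,n_0+(I-1)\ell$. The inequality $1-1/x\le\log x$ gives
$$
\sum_m\frac{Q_m-Q_{m+\ell}}{Q_m+q_0}\le\log\frac{1+q_0}{q_0}=O(\log M).
$$
So for some nonrandom $m$, the expected summand is $O(1/\log M)$, even after summing over $k\in\mathcal K$. Fix this $m$ and put $n=m+\ell=(1+o(1))m$. By (6) and Markov's inequality, w.h.p.
$$
Q_m\ge q_0,\qquad \mathbb E[Q_m-Q_n\mid\mathcal F_m]=o(Q_m). \tag{7}
$$
In Steps 4 and 5, we condition on an outcome of $\mathcal F_m$ satisfying (6) and (7), and write $\mathbf s=\mathbf s^{(m)}$.

*Step 4: concentration.* Let $S=\{m+1,\dots,n\}$. Let $U$ be the average of $\varphi_{\mathbf s}(\tilde{\mathbf c}_T)^2$ over the $k$-subsets $T\subseteq S$, where $\tilde{\mathbf c}_T=(\tilde{\mathbf c}_i)_{i\in T}$. Its mean is $Q_m$.

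Let $g_j(\mathbf v_1,\dots,\mathbf v_j)\ge0$ be the mean of $\varphi_{\mathbf s}^2$ with its first $j$ arguments fixed. By (4) and Hölder's inequality,
$$
g_j=\iint\prod_{i\le j}h_\omega(\mathbf v_i)h_{\omega'}(\mathbf v_i)\ \rho^{k-j}\,d\lambda_{\mathbf s}\,d\lambda_{\mathbf s}
\le Q_m^{1-j/k}\prod_{i\le j}\varphi_{\mathbf s}(\mathbf v_i,\dots,\mathbf v_i)^{2/k}.
$$
On the support of $\mu$, we have $\varphi_{\mathbf s}(\mathbf v,\dots,\mathbf v)\le m_k(\mathbf s^{(n_0)},\mathbf v)\le M^{-1/2-\delta}$.

Two random $k$-subsets of $S$ share exactly $j$ indices with probability $O(\ell^{-j})$. Their terms are independent if $j=0$, and otherwise have covariance at most $\mathbb Eg_j^2\le Q_m\max g_j$. Thus
$$
\mathrm{Var}\,U\le CQ_m^2\sum_{j=1}^k\Big(\frac{M^{-1-2\delta}}{\ell^kQ_m}\Big)^{j/k}=o(Q_m^2),
$$
because $\ell^kQ_m\ge1/(CM\log^{2k}M)$. So w.h.p. $U\ge(1-o(1))Q_m$.

*Step 5: restoring the row norms.* For a $k$-subset $T\subseteq S$, put $u_T=\prod_{i\in T}u_i$, and let $\mathbf s_T$ have entries $\sum_{i\le n,\,i\notin T}c_{i,r}^2$. Since $\varphi$ vanishes when one of its arguments is zero,
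$$
\Big(\int u_T\,d\nu_n\Big)^2=\varphi_{\mathbf s_T}(\mathbf c_T)^2\ge\varphi_{\mathbf s_T}(\tilde{\mathbf c}_T)^2.
$$
The vector $\mathbf s_T$ is conditionally independent of $\mathbf c_T$, and $\mathbf s\le\mathbf s_T\le\mathbf s^{(n)}$. By (5) and (7),
$$
\mathbb E\big[(\varphi_{\mathbf s}(\tilde{\mathbf c}_T)-\varphi_{\mathbf s_T}(\tilde{\mathbf c}_T))^2\mid\mathcal F_m\big]=o(Q_m).
$$
Average over $T$ and apply Markov's inequality. Step 4, the triangle inequality in $\ell_2$ and (6) then show that w.h.p.
$$
\binom\ell k^{-1}\sum_{T\subseteq S,\ |T|=k}\Big(\int u_T\,d\nu_n\Big)^2\ge(1-o(1))\frac{n^{-k}}M. \tag{8}
$$

*Step 6: passing to harmonics.* Remove the conditioning. By exchangeability, (8) holds with the same probability for every $\ell$-subset of $\{1,\dots,n\}$ in place of $S$. Hence w.h.p. it holds for a $1-o(1)$ fraction of these subsets. All terms are nonnegative, so the same asymptotic bound holds for the average over all $k$-subsets of $\{1,\dots,n\}$.

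The monomials $u_T$ are orthogonal elements of $\mathcal Y_k$ with squared norm $(1+o(1))n^{-k}$. Also, $\dim\mathcal Y_k=(1+o(1))\binom nk$. The addition formula gives
$$
\Delta_k\ge\frac1{\dim\mathcal Y_k}\sum_{|T|=k}\frac{(\int u_T\,d\nu_n)^2}{\|u_T\|_2^2}\ge\frac{1-o(1)}M. \qquad∎
$$

### 4.3. The Optimal Risk

**Theorem 2.** *Fix $J\ge0$ and $\gamma>0$. If $\min\{N,K^2\}\ge M^{1/(J+1)+\gamma}$ and $L\to\infty$, then $\liminf V_L\ge\sigma_J^2$.*

*Proof.* Consider any sequence of random matrices and make the reductions at the start of this section. Take $n$ from Lemma 6. By Lemmas 1, 4 and 6, w.h.p. the indices are distinct and
$$
\Lambda_n\ge\sum_{j=J+1}^{p/2}W_j-o(1).
$$
By (3), $\liminf\mathcal R_L(\mathbf A)\ge\sum_{j=J+1}^{p/2}W_j$. Now let $p\to\infty$. ∎

**Theorem 3.** *Fix $\theta\in(0,\pi)$, and let $L\to\infty$ with $L=M^{o(1)}$.*

*(a) If $\min\{N,K^2\}=M^{\beta+o(1)}$, where $\beta>0$ and $1/\beta$ is not an integer, then $V_L\to\sigma_{\lfloor1/\beta\rfloor}^2$.*

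*(b) $V_L\to0$ if and only if $K=M^{o(1)}$.*

*Proof.* For (a), apply Theorems 1 and 2 with $J=\lfloor1/\beta\rfloor$ and a small $\gamma$. When $J=0$, a Gaussian matrix supplies the upper bound.

For (b), note that $K\le\min\{N,K^2\}\le K^2$. If $K=M^{o(1)}$, then Theorem 1 applies for every $J$, and $\sigma_J^2\to0$ as $J\to\infty$. Otherwise Theorem 2 applies along a subsequence for some $J$, and $\sigma_J^2>0$. ∎

## 5. Conclusions and Future Works

We have determined the asymptotically optimal clipped mean squared error of sign projections on sparse data, away from a discrete set of threshold exponents. The downsampler of [1] can be kept without loss. For $K\le M^{1/2-\Omega(1)}$, folding into fewer bins and replacing the circulant stage improves on the Gaussian constant at the same order of computation. When $K$ is a fixed power of $M$, however, no choice of seed, randomizer or matrix gains more than the constant factor given by (1).

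Three questions remain. The first is the behavior at the threshold exponents. The second is the rate of convergence, since our analysis is asymptotic and makes no claim about practical code lengths. The third is the corresponding optimum for nonlinear encoders, or for estimators other than the normalized Hamming distance, which Theorem 2 does not cover.
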